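\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\br}{\mathbf{r}}

\begin{document}
\title{A robust model predictive control framework without terminal ingredients for incrementally stabilizable systems with gain-bounded dynamic uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We develop a robust model predictive control (MPC) scheme for constrained nonlinear systems with measured state and an exponentially incrementally stabilizable nominal model. The model mismatch may combine a bounded disturbance, a state and input dependent term with a Lipschitz bound, and unmodeled dynamics with a known exponentially weighted $\ell_2$-gain. As in the framework of K\"ohler, Soloperto, M\"uller and Allg\"ower, the incremental Lyapunov function and the tube feedback enter only through scalar bounds. The scheme adds three scalar states to nominal MPC, minimizes an exponentially weighted worst-case version of a quadratic-type cost, and has no terminal set or terminal cost. Under a small-gain condition and a constraint margin condition, and for sufficiently long horizons, we prove recursive feasibility, constraint satisfaction, exponential input-to-state stability and an explicit $\ell_2$-gain. These guarantees hold on sublevel sets of the value function. As the horizon grows, these sets capture every initial condition that can be steered to the origin under the tightened constraints. For a suitable forgetting factor, both conditions and the gain are sharp, up to equality, over the class of plants with the given scalar bounds. In the absence of additive disturbances, a variant of the scheme covers unweighted $\ell_2$-gain bounds.
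\end{abstract}

\section{Introduction}
\subsection*{Motivation}
Tube-based MPC protects a nominal prediction against model mismatch by tightening its constraints. For nonlinear systems, a particularly economical scheme is due to K\"ohler, Soloperto, M\"uller and Allg\"ower~\cite{KSMA}. It starts each prediction at the measured state, propagates a scalar tube size, and never evaluates the incremental Lyapunov function or the feedback that justify this tube. Their main result, \cite[Thm.~1]{KSMA}, gives recursive feasibility, constraint satisfaction and practical stability.

This result has three restrictions. First, the mismatch has to be bounded by a function of the current state and input. The extension to dynamic uncertainty is posed as an open problem in \cite[Remark~2]{KSMA}. Second, a terminal cost and a robustly invariant terminal set must be designed, although the authors expect that a long horizon can replace them. Third, stability is only practical. The origin can be unstable even if the mismatch vanishes there and the tube dynamics contract (Section~\ref{sec:example}). We address the three restrictions with a single scheme.

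\subsection*{Related work}
The tightening in~\cite{KSMA} extends the linear method of~\cite{Chisci}. Later nonlinear schemes include parameter adaptation and finite-gain stability~\cite{RAMPC}, contraction metrics~\cite{Sasfi,deJong} and optimized disturbance feedback~\cite{Leeman}. All of them use pointwise bounds on the mismatch and terminal ingredients.

Dynamic uncertainty is overapproximated by a constant bound in~\cite{Falugi}. Error-bounding systems for reduced-order models are used in~\cite{Loehning} and, for nonlinear systems, in~\cite{Alora}. The closest results to ours are those of Schwenkel et al.~\cite{IQC1,IQC2}. They prove recursive feasibility and input-to-state stability (ISS) under general integral quadratic constraints (IQCs). Their schemes need a linear nominal model, an explicitly implemented tube controller and terminal ingredients. The data-driven scheme in~\cite{Xie} also has a linear nominal model.

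Terminal ingredients are avoided in~\cite{ACC18}, which proves practical stability for sufficiently small additive disturbances. Other approaches use an explicit feedback with an invariant tube~\cite{Econ}, or a contraction-based cost~\cite{Polver}. Nominal MPC can stabilize the origin itself if the mismatch vanishes there and is sufficiently small~\cite{Kuntz,Moldenhauer}. We are not aware of an earlier scheme without terminal ingredients that guarantees constraint satisfaction and ISS for nonlinear models with $\ell_2$-gain bounded unmodeled dynamics.

Several of our tools are known. The shifted candidate solution comes from~\cite{KSMA,ACC18}. The recursion in Lemma~\ref{lem:scalar} is a scalar instance of set-membership filtering under an energy bound or an IQC~\cite{Bertsekas,Savkin}, and Proposition~\ref{prop:sharp} uses the touching trajectories of~\cite{Rousse}. Costs with a negative disturbance term are standard in $\mathcal H_\infty$ MPC~\cite{Magni}. Switching to a local controller at a stage of small cost is the usual argument without terminal constraints~\cite{Grimm,Boccia}, and exponential weights are used in that setting in~\cite{Reble}.

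\subsection*{Contribution}
The main step is to define both the tube and the cost as worst cases of scalar comparison systems, and to update the energy available to the uncertainty from measurements. We show that both quantities then remain consistent when the prediction is restarted at the measured state. This gives the following results for the setup of Section~\ref{sec:setup}.
\begin{itemize}
\item Theorem~\ref{thm:main} establishes recursive feasibility, constraint satisfaction, exponential ISS and an $\ell_2$-gain under dynamic uncertainty, without terminal ingredients. It requires a small-gain condition, a margin condition, a long enough horizon and an initial condition in a sublevel set of the value function. No further smallness of the uncertainty is needed.
\item Proposition~\ref{prop:sharp} shows that, for a suitable forgetting factor and up to equality, no controller can improve on the two conditions or on the gain for all plants with the same scalar bounds.
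\item Corollary~\ref{cor:static} treats the static bounds of~\cite{KSMA} that have a suitable affine majorant. After a fixed increase of the horizon, our region of attraction contains the feasible set of the scheme in~\cite{KSMA} with the terminal set of \cite[Prop.~4]{KSMA}.
\item Theorem~\ref{thm:l2} treats unweighted $\ell_2$-gain bounds without additive disturbances.
\end{itemize}

Section~\ref{sec:setup} states the assumptions. Section~\ref{sec:main} contains the scheme and its analysis. Special cases and an example follow in Sections~\ref{sec:special} and~\ref{sec:example}.

\subsection*{Notation}
Closed-loop states and inputs are $(x_t,u_t)$, and predicted ones are $r_k=(z_k,v_k)$. The letter $C$ denotes positive constants that may change from line to line. They depend on the problem data and the design parameters, but not on the horizon, the time, the initial condition or the trajectory. Statement numbers in~\cite{KSMA} refer to the extended version.

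\section{Problem setup: Incremental stabilizability and dynamic uncertainty}
\label{sec:setup}
We first describe the nominal model and the uncertainty. We then solve a scalar worst-case problem on which the scheme is built.

\subsection{Setup}
The plant is
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t)+d_t,
\end{equation}
where the state $x_t\in\R^n$ is measured, $u_t\in\R^{n_u}$ is the input and $d_t$ is the model mismatch. The function $f$ is continuous with $f(0)=0$. We require $(x_t,u_t)\in\Z$ for all $t$, where
\[
\Z=\{r\in\R^{n+n_u}\mid g_j(r)\le0,\ j=1,\dots,n_g\}
\]
is compact and each $g_j$ is continuous with $g_j(0)<0$.

\subsection{Local incremental stabilizability}
\begin{assumption}\label{ass:inc}
There are functions $\kappa:\R^n\times\Z\to\R^{n_u}$ and $\delta:\R^n\times\Z\to\R_{\ge0}$, a norm $|\cdot|$ on $\R^n$, and constants $\rho\in(0,1)$, $\bar s>0$ with the following properties. For all $x\in\R^n$, $r=(z,v)\in\Z$ and $r^+=(f(r),v^+)\in\Z$,
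\begin{subequations}
\begin{align}
|x-z|\le\bar s\ &\Rightarrow\ \delta(x,r)\le|x-z|,\label{eq:inc1}\\
\delta(x,r)\le\bar s\ &\Rightarrow\ \delta\big(f(x,\kappa(x,r)),r^+\big)\le\rho\,\delta(x,r).\label{eq:inc2}
\end{align}
\end{subequations}
\end{assumption}
We say that $\varphi:\R^{n+n_u}\to\R$ has \emph{slope} $L_\varphi\ge0$ if
\[
\varphi(x,\kappa(x,r))\le\varphi(r)+L_\varphi\,\delta(x,r)\quad\text{whenever } r\in\Z,\ \delta(x,r)\le\bar s .
\]
Assumption~\ref{ass:inc} follows from \cite[Ass.~2]{KSMA} with $\delta=\sqrt{V_\delta}$, $|\cdot|=\sqrt{c_{\delta,u}}\|\cdot\|$ and $\bar s=\sqrt{\delta_{\rm loc}}$. In that case every locally Lipschitz function has a finite slope, as in \cite[Prop.~1]{KSMA}.

\begin{assumption}\label{ass:cost}
Each $g_j$ has a slope $c_j$. The stage cost $\ell$ is continuous, $\ell(0)=0$, and $\ell(x,u)\ge c_\ell|x|^2$ with $c_\ell>0$. The function $\sqrt\ell$ has a slope $L_\ell>0$.
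\end{assumption}
Under \cite[Ass.~2]{KSMA}, this includes polytopic constraints and positive definite quadratic costs. The largest tube size allowed at the origin is
\[
s_{\max}:=\min\Big\{\bar s,\ \min_{j:\,c_j>0}\frac{-g_j(0)}{c_j}\Big\}>0 .
\]

\subsection{Uncertainty description}
\begin{assumption}\label{ass:unc}
We know constants $\bar\nu,b_0\ge0$ and $\lambda\in(0,1]$, and continuous functions $a,h:\R^{n+n_u}\to\R_{\ge0}$ with $a(0)=h(0)=0$ and slopes $L_a,L_h$. There are unknown sequences $\nu_t\in[0,\bar\nu]$ and $q_t\ge0$ such that, as long as $(x_i,u_i)\in\Z$ for all $i\le t$,
\begin{subequations}\label{eq:unc}
\begin{align}
|d_t|&\le\nu_t+a(x_t,u_t)+q_t,\label{eq:unc1}\\
\beta_{t+1}&:=\lambda\beta_t+h(x_t,u_t)^2-q_t^2\ge0,\qquad\beta_0:=b_0 .\label{eq:unc2}
\end{align}
\end{subequations}
\end{assumption}
We take $L_a>0$ unless $a\equiv0$, and $L_h>0$ unless $h\equiv0$ and $b_0=0$. We write
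\[
\bar\rho:=\rho+L_a+L_h .
\]
The three terms in~\eqref{eq:unc1} are an additive disturbance, a static uncertainty and a dynamic uncertainty. For $b_0=0$, condition~\eqref{eq:unc2} is a $\sqrt\lambda$-hard IQC of gain type~\cite{Lessard}. It holds if $q_t$ is the output magnitude of an unmeasured nonlinear system of any order with a storage $S_t\ge0$ satisfying $S_0\le b_0$ and $S_{t+1}\le\lambda S_t+h(x_t,u_t)^2-q_t^2$. If~\eqref{eq:unc2} holds for some $\lambda$, then it holds for every larger $\lambda$. The case $h\equiv0$, $b_0=0$ is a Lipschitz bound of the kind used in \cite[Cor.~1]{KSMA}.

\subsection{Efficient worst-case evaluation}
Fix parameters $(\alpha,L,\lambda)$ with $\alpha>0$, $L\ge0$ and $\alpha+L<\sqrt\lambda\le1$. For data $A_k,H_k,b\ge0$ and an input sequence $\omega$, consider the comparison system
\begin{equation}\label{eq:comp}
e_{k+1}=\alpha e_k+A_k+\omega_k,\qquad
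B_{k+1}=\lambda B_k+(H_k+Le_k)^2-\omega_k^2,\qquad e_0=0,\ B_0=b.
\end{equation}
Its worst case is described by the following recursion, started at $P_0=m_0=0$ and $E_0=b$:
\begin{subequations}\label{eq:rec}
\begin{align}
p_k&=P_k/(\lambda-L^2P_k),& P_{k+1}&=1+\alpha^2p_k,\label{eq:ric}\\
\zeta_k&=H_k+Lm_k,& m_{k+1}&=\alpha(m_k+Lp_k\zeta_k)+A_k,\label{eq:m}\\
&&E_{k+1}&=\lambda E_k+(1+L^2p_k)\zeta_k^2 .\label{eq:E}
\end{align}
\end{subequations}
The function $F(\chi)=(\chi-\alpha)(\lambda/\chi-\alpha)$ increases strictly from $0$ to $(\sqrt\lambda-\alpha)^2$ on $[\alpha,\sqrt\lambda]$. Hence we can define $\chi$ and $\bar P$ by
\begin{equation}\label{eq:chi}
F(\chi)=L^2,\quad \chi\in[\alpha,\sqrt\lambda),\qquad \bar P:=\lambda/(\lambda-\alpha\chi).
\end{equation}

\begin{lemma}\label{lem:scalar}
The recursion~\eqref{eq:rec} is well defined and all its variables are nonnegative. For all $k\ge0$,
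\begin{gather}
P_k\le\bar P,\qquad\alpha(1+L^2p_k)\le\chi,\label{eq:pb}\\
\max_{\omega\ge0}B_k=E_k,\qquad
\max\{e_k\mid\omega\ge0,\ B_k\ge0\}=m_k+\sqrt{P_kE_k}.\label{eq:max}
\end{gather}
\end{lemma}
\begin{proof}
\textbf{Part I.} Riccati recursion: By~\eqref{eq:chi}, $L^2\bar P=\lambda(\chi-\alpha)/\chi$, so $\lambda-L^2\bar P=\lambda\alpha/\chi>0$. Thus $\bar p:=\bar P/(\lambda-L^2\bar P)$ satisfies
\begin{equation}\label{eq:stat}
\alpha\bar p/\bar P=\chi/\lambda,\qquad1+\alpha^2\bar p=\bar P,\qquad\alpha(1+L^2\bar p)=\chi .
\end{equation}
The maps $P_k\mapsto p_k\mapsto P_{k+1}$ are increasing for $P_k\in[0,\bar P]$. Induction gives $0\le P_k\le\bar P$ and $0\le p_k\le\bar p$, which proves~\eqref{eq:pb} and nonnegativity.

\textbf{Part II.} Worst case: The case $k=0$ of~\eqref{eq:max} is trivial. For $k\ge1$, first allow inputs of either sign. We claim that the largest $B_k$ compatible with $e_k=m_k+\xi$ is $E_k-\xi^2/P_k$. For $k=1$ this holds because $\xi=\omega_0$. For the induction step, $\lambda/P_k-L^2=1/p_k$ gives
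\begin{equation}\label{eq:square}
\begin{aligned}
\lambda(E_k-\xi^2/P_k)+(\zeta_k+L\xi)^2-\omega_k^2&=E_{k+1}-(\xi-Lp_k\zeta_k)^2/p_k-\omega_k^2,\\
\xi^+:=e_{k+1}-m_{k+1}&=\alpha(\xi-Lp_k\zeta_k)+\omega_k .
\end{aligned}
\end{equation}
For fixed $\xi^+$, the first expression has the maximum $E_{k+1}-(\xi^+)^2/P_{k+1}$, attained at
\begin{equation}\label{eq:touch}
\omega_k=\xi^+/P_{k+1},\qquad\xi=Lp_k\zeta_k+\alpha p_k\xi^+/P_{k+1}.
\end{equation}
This proves the claim, and hence~\eqref{eq:max} for signed inputs. Since the data are nonnegative, replacing every $\omega_i$ by $|\omega_i|$ replaces every $e_i$ by a number that is at least $|e_i|$, and does not decrease $B_k$. So both maxima are attained with $\omega\ge0$.
\end{proof}

\section{Robust MPC framework}
\label{sec:main}
We now state the scheme, analyze it, and discuss its conservatism. Throughout, Assumptions~\ref{ass:inc}--\ref{ass:unc} hold and $\bar\rho<\sqrt\lambda$.

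\subsection{Proposed scheme}
A \emph{nominal trajectory} $\br=(r_0,r_1,\dots)$ is a finite or infinite sequence with $z_{k+1}=f(r_k)$.

\subsubsection*{Tube}
Given $\br$ and $b\ge0$, run~\eqref{eq:rec} with
\begin{equation}\label{eq:tube}
\alpha=\rho+L_a,\quad L=L_h,\quad A_k=\bar\nu+a(r_k),\quad H_k=h(r_k),\qquad\text{and set}\quad s_k:=m_k+\sqrt{P_kE_k}.
\end{equation}
From now on, $\alpha,\chi,\bar P,P_k,p_k,m_k,\zeta_k,E_k$ refer to this instance. We call $\br$ \emph{feasible for} $(x,b)$ if $z_0=x$ and, at each of its indices $k$,
\begin{equation}\label{eq:tight}
g_j(r_k)+c_js_k\le0\quad(j=1,\dots,n_g),\qquad s_k\le\bar s .
\end{equation}
In particular, a feasible trajectory lies in $\Z$.

\subsubsection*{Cost}
Choose $\sigma\in[\sqrt\lambda,1]$ and $\gamma>L_\ell/(\sigma-\bar\rho)$. Define
\begin{gather*}
L_y:=L_a+L_h+L_\ell/\gamma,\qquad\theta_a:=\frac{L_y}{L_a},\qquad\theta_h:=\frac{L_y}{L_h},\qquad\theta_\ell:=\frac{L_y}{\gamma L_\ell},\\
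y(r):=\sqrt{\theta_aa(r)^2+\theta_hh(r)^2+\theta_\ell\,\ell(r)},\qquad y_k:=y(r_k),
\end{gather*}
where a weight with zero denominator is set to zero. Then $a\le y$, $h\le y$ and $\rho+L_y<\sigma$. By the triangle inequality in $\R^3$, the function $y$ has slope $(\theta_aL_a^2+\theta_hL_h^2+\theta_\ell L_\ell^2)^{1/2}=L_y$.

Run~\eqref{eq:rec} a second time, with parameters $(\rho,L_y,\sigma^2)$ and data $A_k=0$, $H_k=y_k$, $b=0$. We mark this instance with hats, so that $\hat\zeta_k=y_k+L_y\hat m_k\ge y_k$ and $\hat\chi<\sigma$. The cost is
\begin{equation}\label{eq:J}
J_N(\br):=\sum_{k=0}^{N-1}\sigma^{-2k}(1+L_y^2\hat p_k)\hat\zeta_k^2
=\max_{\omega\ge0}\sum_{k=0}^{N-1}\sigma^{-2k}\big[(y_k+L_y\hat e_k)^2-\omega_k^2\big],
\end{equation}
where $\hat e_0=0$ and $\hat e_{k+1}=\rho\hat e_k+\omega_k$. The second equality is the first identity in~\eqref{eq:max}, multiplied by $\sigma^{-2(N-1)}$.

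\subsubsection*{Closed loop}
At time $t$ we solve
\begin{equation}\label{eq:mpc}
V_N(x_t,b_t):=\min\big\{J_N(\br)\ \big|\ \br=(r_0,\dots,r_{N-1})\text{ is feasible for }(x_t,b_t)\big\}
\end{equation}
and apply the first input of a minimizer. If the problem is feasible, a minimizer exists by continuity and compactness. Otherwise we set $V_N=\infty$. Once $x_{t+1}$ is measured, $d_t$ is known from~\eqref{eq:sys}, and we update
\begin{equation}\label{eq:b}
\underline q_t:=\max\{0,\,|d_t|-\bar\nu-a(x_t,u_t)\},\qquad
b_{t+1}:=\lambda b_t+h(x_t,u_t)^2-\underline q_t^2 .
\end{equation}
Since $\underline q_t\le q_t$, we have $b_t\ge\beta_t\ge0$. Thus $b_t$ is a known bound on the energy that the uncertainty has not yet released.

\subsection{Theoretical analysis}
For $\lambda<1$, define
\begin{equation}\label{eq:Gamma}
\psi:=\sqrt{\frac{\lambda(\chi-\alpha)}{\alpha(1-\lambda)}},\qquad
\Gamma:=\frac{1+\psi}{1-\chi},\qquad
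D_k:=\lambda^kb+\sum_{i=0}^k\lambda^{k-i}y_i^2 .
\end{equation}
We will see that $\Gamma\bar\nu$ bounds the tube around the zero trajectory for $b=0$. Without dynamic uncertainty, $\Gamma=1/(1-\rho-L_a)$. The number $D_k$ is small when a trajectory has settled near the origin by stage $k$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:inc}--\ref{ass:unc} hold with
\begin{equation}\label{eq:cond}
\bar\rho^2<\lambda<1,\qquad\Gamma\bar\nu<s_{\max}.
\end{equation}
Choose $\sqrt\lambda\le\sigma<\bar\sigma<1$ and $\gamma>L_\ell/(\sigma-\bar\rho)$. Then there are $c,\varepsilon_0>0$ and $N_0,N_1\in\mathbb N$, independent of $(x_0,b_0)$, such that for every $N\ge N_0$ the set
\[
\mathcal X_N:=\{(x,b)\mid V_N(x,b)\le c\,\sigma^{-2N}\}
\]
has the following properties.
\begin{enumerate}
\item[(i)] If $(x_0,b_0)\in\mathcal X_N$, then for every mismatch satisfying~\eqref{eq:unc} and all $t\ge0$, problem~\eqref{eq:mpc} is feasible and $(x_t,u_t)\in\Z$.
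\item[(ii)] There is a constant $\Lambda_N$, which may depend on $N$, such that all these closed-loop trajectories satisfy, for all $t\ge0$,
\begin{align}
c_\ell|x_t|^2\le\ell(x_t,u_t)&\le\Lambda_N\bar\sigma^{2t}(|x_0|^2+b_0)+\gamma^2\sum_{i=0}^{t-1}\bar\sigma^{2(t-i)}\nu_i^2,\label{eq:iss}\\
\sum_{i=0}^t\ell(x_i,u_i)&\le\Lambda_N(|x_0|^2+b_0)+\gamma^2\sum_{i=0}^t\nu_i^2 .\label{eq:gain}
\end{align}
\item[(iii)] The set $\mathcal X_N$ contains a neighbourhood of the origin in $\R^n\times\R_{\ge0}$. It also contains every $(x,b)$ that has a feasible trajectory $(r_0,\dots,r_K)$ with $D_K\le\varepsilon_0$ and $K\le N-N_1$. In particular, if $(x,b)$ has an infinite feasible trajectory converging to zero, then $(x,b)\in\mathcal X_N$ for all large $N$.
\end{enumerate}
\end{theorem}
Only the realized additive disturbance appears in~\eqref{eq:iss} and~\eqref{eq:gain}. If it is zero, the state converges exponentially despite the static and dynamic uncertainty. Any gain $\gamma>L_\ell/(1-\bar\rho)$ can be obtained by taking $\sigma$ close to one.

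The candidate solution is built in two steps. Lemma~\ref{lem:shift} moves the previous solution to the new measured state and loses one stage. Lemmas~\ref{lem:cost} and~\ref{lem:tail} restore the length.

\begin{lemma}\label{lem:shift}
Let $N\ge2$ and $(x_i,u_i)\in\Z$ for $i<t$. Let $\br$ have length $N$ and be feasible for $(x_t,b_t)$, and let $u_t=v_0$. Then there is a trajectory $\br'$ of length $N-1$ that is feasible for $(x_{t+1},b_{t+1})$ and satisfies $E'_{N-1}\le E_N$ and
\begin{equation}\label{eq:shift}
J_{N-1}(\br')+\sigma^2\theta_h\beta_{t+1}\le\sigma^2\Big[J_N(\br)+\sigma^2\theta_h\beta_t+\theta_\ell\big(\gamma^2\nu_t^2-\ell(x_t,u_t)\big)\Big].
\end{equation}
Here primes mark the quantities that belong to $\br'$ and $b_{t+1}$.
\end{lemma}
\begin{proof}
\textbf{Part I.} Candidate solution: Put $w:=|d_t|$. From~\eqref{eq:b} and $b_{t+1}\ge0$ we get
\[
w\le A_0+\underline q_t\le A_0+\sqrt{\lambda b_t+H_0^2}=s_1\le\bar s .
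\]
Define $\br'$ by $z_0'=x_{t+1}$ and $v_k'=\kappa(z_k',r_{k+1})$ for $k=0,\dots,N-2$. Assumption~\ref{ass:inc} gives $\delta(z_k',r_{k+1})\le\rho^kw$. Hence every $\varphi$ with slope $L_\varphi$ satisfies
\begin{equation}\label{eq:dev}
\varphi(r_k')\le\varphi(r_{k+1})+L_\varphi\rho^kw,\qquad k=0,\dots,N-2 .
\end{equation}

\textbf{Part II.} Nested tubes: Drive the comparison system of $\br'$ with any $\omega'\ge0$, and that of $\br$ with $\omega=(\underline q_t,\omega_0',\omega_1',\dots)$. We show that
\begin{equation}\label{eq:dom}
e_k'+\rho^kw\le e_{k+1},\qquad B_k'\le B_{k+1},\qquad k=0,\dots,N-1 .
\end{equation}
For $k=0$, we have $w\le A_0+\underline q_t=e_1$ and $B_0'=b_{t+1}=B_1$. If~\eqref{eq:dom} holds for some $k\le N-2$, then~\eqref{eq:dev} and $\alpha=\rho+L_a$ give
\begin{align*}
e_{k+1}'+\rho^{k+1}w&\le\alpha(e_k'+\rho^kw)+A_{k+1}+\omega_k'\le e_{k+2},\\
0\le H_k'+L_he_k'&\le H_{k+1}+L_h(e_k'+\rho^kw)\le H_{k+1}+L_he_{k+1}.
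\end{align*}
The second line implies $B'_{k+1}\le B_{k+2}$, which completes the induction. Maximizing over $\omega'$ and using~\eqref{eq:max}, we obtain $E'_{N-1}\le E_N$ and
\begin{equation}\label{eq:nest}
s_k'+\rho^kw\le s_{k+1}.
\end{equation}
For $k\le N-2$, it follows that $s_k'\le\bar s$ and $g_j(r_k')+c_js_k'\le g_j(r_{k+1})+c_js_{k+1}\le0$. So $\br'$ is feasible.

\textbf{Part III.} Cost: Let $\omega'$ attain the maximum in~\eqref{eq:J} for $\br'$, and use $\omega=(w,\omega_0',\omega_1',\dots)$ for $\br$. Then $\hat e_{k+1}=\hat e_k'+\rho^kw$, so~\eqref{eq:dev} gives $y_k'+L_y\hat e_k'\le y_{k+1}+L_y\hat e_{k+1}$. Therefore
\[
J_N(\br)\ge y_0^2-w^2+\sigma^{-2}J_{N-1}(\br').
\]
The Cauchy--Schwarz inequality applied to~\eqref{eq:unc1} gives $w^2\le\theta_aa(r_0)^2+\theta_hq_t^2+\theta_\ell\gamma^2\nu_t^2$. Hence
\[
w^2-y_0^2\le\theta_h\big(q_t^2-h(r_0)^2\big)+\theta_\ell\big(\gamma^2\nu_t^2-\ell(r_0)\big).
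\]
Finally, $q_t^2-h(r_0)^2=\lambda\beta_t-\beta_{t+1}\le\sigma^2\beta_t-\beta_{t+1}$. Combining these inequalities proves~\eqref{eq:shift}.
\end{proof}

Let $(r_0,\dots,r_K)$ be a nominal trajectory with $|z_K|\le\bar s$. Its \emph{completion at $K$} is the infinite nominal trajectory $\tilde\br$ with the same initial state, $\tilde v_k=v_k$ for $k<K$, and $\tilde v_k=\kappa(\tilde z_k,0)$ for $k\ge K$. Tildes mark the quantities that belong to $\tilde\br$. Put $\eta_k:=\rho^{k-K}|z_K|$. Assumption~\ref{ass:inc} with $r=r^+=0$ gives $\delta(\tilde z_k,0)\le\eta_k$, and thus
\begin{equation}\label{eq:taildev}
\varphi(\tilde r_k)\le\varphi(0)+L_\varphi\eta_k,\qquad k\ge K .
\end{equation}
With $c_*:=\max\{1,L_y/\sqrt{\theta_\ell c_\ell}\}$, Assumption~\ref{ass:cost} gives
\begin{equation}\label{eq:cstar}
L_y|z|\le c_*\,y(z,v)\quad\text{for all }(z,v).
\end{equation}

\begin{lemma}\label{lem:cost}
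For all $N$, the completion satisfies
\[
J_N(\tilde\br)\le J_K(\br)+C_1\sigma^{-2K}\hat\zeta_K^2,\qquad C_1:=\frac{c_*^2\,\hat\chi}{\rho\,(1-\hat\chi^2/\sigma^2)},
\]
where $\hat\zeta_K$ belongs to $\br$.
\end{lemma}
\begin{proof}
The stages $k<K$ and the value $\hat m_K$ are the same for $\br$ and $\tilde\br$. For $k\ge K$ put $\pi_k:=\hat m_k(\tilde\br)+\eta_k$. By~\eqref{eq:taildev}, $\hat\zeta_k(\tilde\br)\le L_y\pi_k$. Then~\eqref{eq:m} and~\eqref{eq:pb} give $\pi_{k+1}\le\rho(1+L_y^2\hat p_k)\pi_k\le\hat\chi\pi_k$. By~\eqref{eq:cstar}, $L_y\pi_K\le c_*\hat\zeta_K$. Since $1+L_y^2\hat p_k\le\hat\chi/\rho$, summing a geometric series proves the claim.
\end{proof}

\begin{lemma}\label{lem:tail}
Under~\eqref{eq:cond}, there is $\varepsilon_0>0$ with the following property. If $(r_0,\dots,r_K)$ is feasible for $(x,b)$ and $D_K\le\varepsilon_0$, then $|z_K|\le\bar s$ and the completion at $K$ is feasible for $(x,b)$.
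\end{lemma}
\begin{proof}
\textbf{Part I.} Tube bound: We show that every nominal trajectory satisfies
\begin{equation}\label{eq:tb}
s_k\le\Gamma\bar\nu+C\sqrt{D_k}.
\end{equation}
Let the superscript $0$ refer to the data $(A_k,H_k,b)=(\bar\nu,0,0)$, and the superscript $1$ to the data $(a(r_k),h(r_k),b)$. By linearity, $m_k=m_k^0+m_k^1$ and $\zeta_k=\zeta_k^0+\zeta_k^1$. Since $\sqrt{E_k}$ is a weighted Euclidean norm of $(\sqrt b,\zeta_0,\dots,\zeta_{k-1})$, it follows that $s_k\le s_k^0+s_k^1$.

By~\eqref{eq:pb}, $m_k^0\le\bar\nu/(1-\chi)$ and $\bar PL_h^2(1+L_h^2p_k)\le\lambda(\chi-\alpha)/\alpha$. Thus $\bar PE_k^0\le\psi^2\bar\nu^2/(1-\chi)^2$ and $s_k^0\le\Gamma\bar\nu$.

For the other part, $m^1_{k+1}\le\chi m_k^1+Cy_k$. With $\lambda':=(\chi^2+\lambda)/2<\lambda$, Young's inequality gives a constant $C_2$ such that
\[
(m^1_{k+1})^2\le\lambda'(m_k^1)^2+C_2y_k^2,\qquad E^1_{k+1}\le\lambda E_k^1+C_2(m_k^1)^2+C_2y_k^2 .
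\]
So $G_k:=E_k^1+C_2(m_k^1)^2/(\lambda-\lambda')$ satisfies $G_0=b$ and $G_{k+1}\le\lambda G_k+Cy_k^2$. Hence $(s_k^1)^2\le CG_k\le CD_k$, which proves~\eqref{eq:tb}.

\textbf{Part II.} Constraints: By~\eqref{eq:cstar}, $|z_K|\le c_*\sqrt{D_K}/L_y$, which is at most $\bar s$ for small $\varepsilon_0$. For $k\ge K$, inequality~\eqref{eq:taildev} gives $\tilde D_k\le D_K+L_y^2|z_K|^2/(1-\rho^2)\le CD_K$. Therefore
\[
\eta_k+\tilde s_k\le\Gamma\bar\nu+C\sqrt{\varepsilon_0}\le s_{\max}
\]
if $\varepsilon_0$ is small enough. Then $\tilde s_k\le\bar s$ and $g_j(\tilde r_k)+c_j\tilde s_k\le g_j(0)+c_j(\eta_k+\tilde s_k)\le0$. The constraints for $k<K$ are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The idea is that the weights $\sigma^{-2k}$ make the value function contract by a fixed factor. A sufficiently high sublevel set is then invariant, even when $\bar\nu$ is not small. On that set, the same weights force the last stages of the prediction to be close to the origin.

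\textbf{Part I.} Constants: Take $\varepsilon_0$ from Lemma~\ref{lem:tail} and an integer $M\ge1$ with $\sigma^2(1+C_1/M)\le\bar\sigma^2$. Put
\[
c:=\varepsilon_0\sigma^{2(M+1)}/4,\qquad R:=2c\,\sigma^{-2N},\qquad\bar b:=\bar s^2/\lambda .
\]
Choose $N_0\ge M+2$ such that, for all $N\ge N_0$,
\begin{equation}\label{eq:R}
R\ge\max\big\{\bar b,\ 2\theta_h\bar b,\ \theta_\ell\gamma^2\bar\nu^2/(1-\bar\sigma^2)\big\}.
\end{equation}
If $(x,b)$ has a feasible trajectory of length at least two, then $\sqrt{\lambda b}\le s_1\le\bar s$, so $b\le\bar b$. Define
\[
W_t:=V_N(x_t,b_t)+\sigma^2\theta_h\beta_t,\qquad Y_t:=W_t+\theta_\ell\big(\gamma^2\nu_t^2-\ell(x_t,u_t)\big).
\]
For $(x_0,b_0)\in\mathcal X_N$ we have $W_0\le R/2+\theta_h\bar b\le R$.

\textbf{Part II.} Recursive feasibility: Suppose that $W_i\le R$ for all $i\le t$. Then~\eqref{eq:mpc} was feasible at these times and $(x_i,u_i)\in\Z$. By~\eqref{eq:R}, $\bar\sigma^2Y_t\le R$. Apply Lemma~\ref{lem:shift} to the minimizer at time $t$ and write $J':=J_{N-1}(\br')$. This gives
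\begin{equation}\label{eq:JY}
0\le J'+\sigma^2\theta_h\beta_{t+1}\le\sigma^2Y_t\le R .
\end{equation}
Among the last $M$ indices of $\br'$ there is one, $K\in\{N-1-M,\dots,N-2\}$, with $\sigma^{-2K}(\hat\zeta_K')^2\le J'/M$. Since $\br'$ has length at least two, $b_{t+1}\le\bar b\le R$. Using $\lambda\le\sigma^2$ and $\hat\zeta'_i\ge y_i'$, we get
\[
D_K'\le\sigma^{2K}(b_{t+1}+J')\le2R\,\sigma^{2(N-1-M)}=\varepsilon_0 .
\]
By Lemmas~\ref{lem:cost} and~\ref{lem:tail}, the first $N$ stages of the completion of $\br'$ at $K$ are feasible for $(x_{t+1},b_{t+1})$ and cost at most $(1+C_1/M)J'$. With~\eqref{eq:JY}, this yields
\begin{equation}\label{eq:W}
W_{t+1}\le\bar\sigma^2Y_t\le R .
\end{equation}
Induction proves (i), and shows that~\eqref{eq:W} holds for all $t$.

\textbf{Part III.} Stability and gain: We have $\theta_\ell\ell(x_t,u_t)\le V_N(x_t,b_t)\le W_t$. Iterating~\eqref{eq:W} gives~\eqref{eq:iss} with $W_0/\theta_\ell$ in place of $\Lambda_N(|x_0|^2+b_0)$. Since $Y_t\ge0$, we also have $W_{t+1}\le Y_t$. Summing gives~\eqref{eq:gain} with the same replacement.

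It remains to bound $W_0$. Choose $\varepsilon_1>0$ such that $|x|^2+b\le\varepsilon_1$ implies $|x|\le s_{\max}$ and $b+L_y^2|x|^2\le\varepsilon_0$. For such $(x,b)$, the single point $r_0=(x,\kappa(x,0))$ is feasible, with $\hat\zeta_0=y_0\le L_y|x|$ and $D_0\le\varepsilon_0$. Lemmas~\ref{lem:cost} and~\ref{lem:tail} with $K=0$ give
\begin{equation}\label{eq:loc}
V_N(x,b)\le C_1L_y^2|x|^2 .
\end{equation}
For all other initial conditions we use $W_0\le R$. Hence (ii) holds with $\Lambda_N=\max\{C_1L_y^2+\theta_h,\,R/\varepsilon_1\}/\theta_\ell$.

\textbf{Part IV.} Region of attraction: The first claim in (iii) follows from~\eqref{eq:loc}. The function $y$ is bounded on $\Z$, and $\hat m_{k+1}\le\hat\chi\hat m_k+Cy_k$. So $\hat\zeta_k\le C$ along every feasible trajectory. If $D_K\le\varepsilon_0$, Lemmas~\ref{lem:cost} and~\ref{lem:tail} therefore give $V_N(x,b)\le C_3\sigma^{-2K}$, with $C_3$ independent of $K$, $N$ and $(x,b)$. Choosing $N_1$ with $C_3\sigma^{2N_1}\le c$ proves the second claim. The last claim holds because $r_k\to0$ implies $D_k\to0$.
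\end{proof}

\subsection{Discussion}
Suppose that Assumption~\ref{ass:unc} holds with a factor $\lambda_0<1$, and that $\bar\rho<1$. We may then design with $\lambda=\max\{\lambda_0,\bar\rho\}$, which satisfies the first condition in~\eqref{eq:cond}. With this choice, Theorem~\ref{thm:main} needs only $\bar\rho<1$ and $\Gamma\bar\nu<s_{\max}$, and it allows any $\gamma>L_\ell/(1-\bar\rho)$. The next result shows that the scalar bounds do not permit more.

\begin{proposition}\label{prop:sharp}
Let $\rho,\lambda_0\in(0,1)$, $L_a,L_h,\bar\nu\ge0$ and $L_\ell,s_{\max}>0$ be arbitrary. There is a plant that satisfies Assumptions~\ref{ass:inc}--\ref{ass:unc} with these constants and $b_0=0$, and for which the following holds under every controller.
\begin{enumerate}
\item[(a)] If $\bar\rho\ge1$, the origin is not attractive for some admissible mismatch with $\nu_t\equiv0$.
\item[(b)] If $\bar\rho<1$ and $\bar\nu>0$, no bound of the form~\eqref{eq:gain} holds with $\gamma<L_\ell/(1-\bar\rho)$.
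\item[(c)] If $\bar\rho<1$ and $\Gamma\bar\nu>s_{\max}$, with $\Gamma$ computed for $\lambda=\max\{\lambda_0,\bar\rho\}$, then some admissible mismatch causes a constraint violation from $x_0=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take the scalar plant $f(x,u)=\rho x$ with constraints $|x|\le s_{\max}$, $|u|\le1$. Let $\delta=|x-z|$, $\kappa=v$, $\bar s=s_{\max}$, $a=L_a|x|$, $h=L_h|x|$ and $\ell=L_\ell^2x^2+u^2$.

\textbf{Part I.} Static mismatch: The mismatch $d_t=(L_a+L_h)x_t+\nu_t$ is admissible and gives $x_{t+1}=\bar\rho x_t+\nu_t$. Taking $\nu_t\equiv0$ proves (a), and a small positive constant $\nu_t$ proves (b). Taking $\nu_t\equiv\bar\nu$ proves (c) whenever $\Gamma=1/(1-\bar\rho)$. This includes the case $L_h=0$.

Now let $L_h>0$. Then $F(\lambda)=(\lambda-\alpha)(1-\alpha)>L_h^2$, so $\alpha<\chi<\lambda$. Substituting $L_h^2=F(\chi)$ and expanding shows that
\begin{equation}\label{eq:id}
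\alpha\big[(\lambda-\chi)^2-\psi^2(1-\lambda)^2\big]=\chi\big[(\lambda-\alpha)^2-L_h^2\big].
\end{equation}
If $\lambda=\bar\rho$, the right-hand side vanishes. Then $\psi=(\lambda-\chi)/(1-\lambda)$, and again $\Gamma=1/(1-\bar\rho)$.

\textbf{Part II.} Stored energy: It remains to prove (c) for $L_h>0$ and $\lambda=\lambda_0>\bar\rho$. In this case~\eqref{eq:id} gives $\psi(1-\lambda)<\lambda-\chi$. Let $d_t=\bar\nu+L_ax_t+q_t$. Then $(x_t,\beta_t)$ follows~\eqref{eq:comp} with $A_k=\bar\nu$, $H_k=0$ and $\omega=q$. Put $m:=\bar\nu/(1-\chi)>0$. By~\eqref{eq:stat}, the triple $(\bar P,m,\psi^2m^2/\bar P)$ is a fixed point of~\eqref{eq:rec}. Define
\[
\Phi(\xi):=\big(m+\xi,\ (\psi^2m^2-\xi^2)/\bar P\big),\qquad\mathcal T\xi:=(\chi/\alpha-1)m+(\chi/\lambda)\xi .
\]
By~\eqref{eq:square} and~\eqref{eq:touch}, the input $q=\xi/\bar P$ moves $\Phi(\mathcal T\xi)$ to $\Phi(\xi)$. The contraction $\mathcal T$ has the fixed point
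\[
\xi^*=\psi^2m(1-\lambda)/(\lambda-\chi)\in(0,\psi m).
\]
So $\xi_i:=\mathcal T^i(\psi m)$ decreases to $\xi^*$. Consequently, $\Phi(\psi m)=(\Gamma\bar\nu,0)$ is reached from $\Phi(\xi_i)$ in $i$ steps, with $q\ge0$ and $\beta\ge0$ throughout.

The point $(x^*,\beta^*):=\Phi(\xi^*)$ has positive components and is an equilibrium for $q^*=\xi^*/\bar P$. Since $\beta^*>0$, we have $q^*<L_hx^*$. Hence the rule $q_t=(q^*/x^*)x_t$ is admissible. It drives $(0,0)$ to $(x^*,\beta^*)$, because $\alpha+q^*/x^*=1-\bar\nu/x^*<1$.

Fix $\tau\in(0,1)$ with $\tau\Gamma\bar\nu>s_{\max}$. For large $t$ and $i$, this rule gives $x_t\ge\tau\Phi_1(\xi_i)$ and $\beta_t\ge\tau^2\Phi_2(\xi_i)$, where $\Phi_1,\Phi_2$ are the components of $\Phi$. Now apply the above $i$ inputs, multiplied by $\tau$. By~\eqref{eq:comp}, both inequalities carry over along the path. So $\beta$ stays nonnegative, and $x$ reaches at least $\tau\Gamma\bar\nu>s_{\max}$.
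\end{proof}

\begin{remark}
One could reduce~\eqref{eq:unc2} to a pointwise bound by using $q_t^2\le\beta^{\rm u}_{t+1}$, where $\beta^{\rm u}_{t+1}=\lambda\beta^{\rm u}_t+h(x_t,u_t)^2$. This lets the uncertainty spend the same energy repeatedly. At steady state it multiplies $L_h$ by $(1-\lambda)^{-1/2}$, which is unbounded as $\lambda\to1$. The condition $\bar\rho<1$ contains no such factor.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} does not cover every case of \cite[Thm.~1]{KSMA}. That result allows more general stage costs and static bounds, and it applies to the whole feasible set for any horizon at which suitable terminal ingredients exist. We have not optimized the constants $N_0$ and $N_1$. Moreover, Proposition~\ref{prop:sharp} concerns the worst plant in a class. For a given linear plant, the schemes in~\cite{IQC1,IQC2} can exploit phase information and general multipliers, and may tolerate larger uncertainty.
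\end{remark}

\subsection{Offline and online implementation}
Offline, one determines the norm $|\cdot|$, the constants $\rho,\bar s$ and the slopes, and checks~\eqref{eq:cond}. One then chooses $\sigma$, $\gamma$ and $N$, and computes the two scalar sequences~\eqref{eq:ric}. Online, one measures $x_t$, updates $b_t$ by~\eqref{eq:b}, solves~\eqref{eq:mpc} and applies the first input. Problem~\eqref{eq:mpc} is a standard optimal control problem with the $n+3$ states $(z,m,E,\hat m)$ and the original $n_u$ inputs. The functions $\delta$ and $\kappa$ are needed only in the proofs.

\section{Special cases}
\label{sec:special}
We first return to the static bounds of~\cite{KSMA} and compare the regions of attraction. We then treat the limiting case $\lambda=1$.

\subsection{Static uncertainty}
Assumptions~1, 2 and~5 of~\cite{KSMA} provide a function $\tilde w_\delta:\Z\times\R_{\ge0}\to\R_{\ge0}$ with the following two properties:
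\begin{subequations}
\begin{align}
\delta(x_{t+1},r^+)&\le\tilde w_\delta(x_t,u_t,0)&&\text{if }(x_t,u_t)\in\Z,\ r^+=(f(x_t,u_t),v^+)\in\Z,\label{eq:w1}\\
\tilde w_\delta(x,\kappa(x,r),s')&\le\tilde w_\delta(r,s)&&\text{if }s'\ge0,\ s'+\delta(x,r)\le s\le\bar s .\label{eq:w2}
\end{align}
\end{subequations}
There $\kappa(z,z,v)=v$, so~\eqref{eq:w2} makes $\tilde w_\delta$ nondecreasing in $s\in[0,\bar s]$. The associated tube is
\begin{equation}\label{eq:stube}
s_0=0,\qquad s_{k+1}=\rho s_k+\tilde w_\delta(r_k,s_k).
\end{equation}
The terminal ingredients $(\mathcal X_f,V_f,k_f)$ of \cite[Prop.~4]{KSMA} have the following properties. The function $V_f\ge0$ is bounded on $\mathcal X_f$. For $(x,s)\in\mathcal X_f$ and $r=(x,k_f(x))$, the pair $(r,s)$ satisfies~\eqref{eq:tight}, and
\begin{equation}\label{eq:term}
\big(f(r),\rho s+\tilde w_\delta(r,s)\big)\in\mathcal X_f,\qquad V_f(f(r))\le V_f(x)-\ell(r).
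\end{equation}

\begin{corollary}\label{cor:static}
Let \cite[Ass.~1, 2, 5]{KSMA} and Assumption~\ref{ass:cost} hold. Suppose that $\tilde w_\delta$ is continuous and that, on $\Z\times[0,\bar s]$,
\[
\tilde w_\delta(r,s)\le\bar\nu+a(r)+L_as,\qquad0\le\bar\nu<(1-\rho-L_a)s_{\max},
\]
where $a\ge0$ is continuous with $a(0)=0$ and slope $L_a>0$. Set $h\equiv0$, $L_h=0$ and $b_t\equiv0$, and take any $\lambda\in(\bar\rho^2,1)$.
\begin{enumerate}
\item[(a)] The conclusions of Theorem~\ref{thm:main}, restricted to $b=0$, hold for the tube~\eqref{eq:stube} in place of~\eqref{eq:tube}, with
\[
\nu_t:=\min\big\{\bar\nu,\max\{0,|d_t|-a(x_t,u_t)\}\big\}.
\]
\item[(b)] Suppose in addition that $\ell$ is positive definite and that terminal ingredients as above are given. Then there is $N_2$ such that, for every $T\ge1$ and $N\ge T+N_2$, each state $x$ that is feasible for the scheme of~\cite{KSMA} with horizon $T$ satisfies $(x,0)\in\mathcal X_N$.
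\end{enumerate}
\end{corollary}
\begin{proof}
\textbf{Part I.} Here $\Gamma=1/(1-\rho-L_a)$, so~\eqref{eq:cond} holds. In Lemma~\ref{lem:shift}, take $w:=\delta(x_{t+1},r_1)$. By~\eqref{eq:w1}, $w\le s_1\le\bar s$ and $w\le\bar\nu+a(r_0)$. Together with~\eqref{eq:inc1}, the first bound gives $w\le|d_t|$. Hence $w\le\nu_t+a(r_0)$, and Parts~I and~III of that proof apply with $q_t=\beta_t=0$.

Inequality~\eqref{eq:nest} follows by induction, as in~\cite{KSMA}. If it holds at $k\le N-2$, then $r_k'\in\Z$, and~\eqref{eq:w2} gives $\tilde w_\delta(r_k',s_k')\le\tilde w_\delta(r_{k+1},s_{k+1})$. This implies~\eqref{eq:nest} at $k+1$.

As long as~\eqref{eq:tight} holds at the preceding stages, the tube~\eqref{eq:stube} is bounded by the tube~\eqref{eq:tube}. The estimates in Lemma~\ref{lem:tail} for the latter tube do not use feasibility, so that lemma remains valid by induction on $k$. Lemma~\ref{lem:cost} does not involve the tube, and the proof of Theorem~\ref{thm:main} is unchanged. This proves (a).

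\textbf{Part II.} Extend a feasible solution of the problem in~\cite{KSMA} by $k_f$. By~\eqref{eq:term} and the monotonicity of $\tilde w_\delta$ in $s$, this gives an infinite feasible trajectory with $\sum_{k\ge T}\ell(r_k)\le C$. By compactness and positive definiteness, $y^2\le(1-\lambda)\varepsilon_0/2+C\ell$ on $\Z$. Also $D_{T-1}\le C$. Hence, for every integer $Q\ge1$,
\[
\sum_{K=T}^{T+Q-1}D_K\le\frac1{1-\lambda}\Big(D_{T-1}+\sum_{k=T}^{T+Q-1}y_k^2\Big)\le\frac{Q\varepsilon_0}2+C .
\]
For a sufficiently large $Q$, independent of $T$ and $x$, some $K<T+Q$ has $D_K\le\varepsilon_0$. Property (iii) of Theorem~\ref{thm:main} then gives (b) with $N_2=\max\{N_0,N_1+Q\}$.
\end{proof}

\subsection{Unweighted $\ell_2$-gain bounds}
If $\lambda=1$, the uncertainty can store energy indefinitely, and $E_k$ never decreases along a prediction. We therefore penalize $E_N$. Let $\sigma=1$, $\gamma>L_\ell/(1-\bar\rho)$ and $\mu>0$. Replace the objective in~\eqref{eq:mpc} by $J_N(\br)+\mu E_N$, and call the optimal value $U_N$.

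\begin{theorem}\label{thm:l2}
Let Assumptions~\ref{ass:inc}--\ref{ass:unc} hold with $\lambda=1$, $\bar\nu=0$ and $\bar\rho<1$. Fix $\mu>0$ and $\bar E\in(0,s_{\max}^2/\bar P)$. There are $N_0$ and $\Lambda$ such that the following holds for all $N\ge N_0$. If
\begin{equation}\label{eq:init}
U_N(x_0,b_0)+2\theta_hb_0\le\mu\bar E,
\end{equation}
then the problem is feasible at all times, the constraints are satisfied, and $\sum_{t\ge0}\ell(x_t,u_t)\le\Lambda(|x_0|^2+b_0)$. In particular, $x_t\to0$.
\end{theorem}
\begin{proof}
Since $\bar\nu=0$, we may take $q_t=\underline q_t$ in~\eqref{eq:unc}, so that $\beta_t=b_t$.

\textbf{Part I.} Completion: Along a completion at $K$, put $\pi_k:=\tilde m_k+\eta_k$ for $k\ge K$. By~\eqref{eq:taildev}, $\tilde\zeta_k\le L_h\pi_k$ and $a(\tilde r_k)\le L_a\eta_k$. Hence $\pi_{k+1}\le\alpha(1+L_h^2p_k)\pi_k\le\chi\pi_k$. Since $\chi<1$, for $k\ge K$ we get
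\begin{equation}\label{eq:l2tail}
\tilde E_k\le E_K+C\pi_K^2,\qquad\eta_k+\tilde s_k\le\pi_K+\sqrt{\bar P(E_K+C\pi_K^2)} .
\end{equation}
So there is $\varepsilon_2\in(0,\bar s]$ such that the completion satisfies~\eqref{eq:tight} for all $k\ge K$ whenever $E_K\le\bar E$ and $\pi_K=m_K+|z_K|\le\varepsilon_2$.

Apply this with $K=0$ and $r_0=(x,\kappa(x,0))$. Together with Lemma~\ref{lem:cost}, it gives
\begin{equation}\label{eq:l2loc}
U_N(x,b)\le\mu b+C|x|^2
\end{equation}
for $b\le\bar E$ and $|x|\le\varepsilon_2$. Since $U_N\ge\mu b$, after enlarging $C$ the bound~\eqref{eq:l2loc} holds whenever $U_N(x,b)\le\mu\bar E$.

\textbf{Part II.} Recursive feasibility: Suppose that the constraints have held so far and that $U_N(x_t,b_t)+\theta_hb_t\le\mu\bar E$. Let $J$ and $E$ be the values of $J_N$ and $E_N$ at the minimizer. Lemma~\ref{lem:shift} gives $\br'$ with $E'_{N-1}\le E\le\bar E$, and $J':=J_{N-1}(\br')$ satisfies
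\[
J'+\theta_hb_{t+1}\le J+\theta_hb_t-\theta_\ell\ell(x_t,u_t)\le\mu\bar E .
\]
From $m'_{k+1}\le\chi m'_k+Cy'_k$ and Young's convolution inequality, $\sum_{k\le N-2}(m_k')^2\le CJ'$. Thus some $K\le N-2$ satisfies $(\hat\zeta_K')^2+(m_K')^2\le CJ'/(N-1)$. By~\eqref{eq:cstar}, also $\pi_K^2\le CJ'/(N-1)$. Moreover, $E_K'\le E'_{N-1}\le\bar E$.

For large $N$, the completion of $\br'$ at $K$ is therefore feasible. By Lemma~\ref{lem:cost} and~\eqref{eq:l2tail}, there is a constant $C_4$ such that
\[
U_N(x_{t+1},b_{t+1})\le(1+\varepsilon_N)J'+\mu E,\qquad\varepsilon_N:=C_4/(N-1).
\]

\textbf{Part III.} Decrease: Put $W_t:=U_N(x_t,b_t)+(1+\varepsilon_N)\theta_hb_t$. If $W_t\le\mu\bar E$, Part~II gives
\[
W_{t+1}\le W_t+\varepsilon_NJ-\theta_\ell\ell(x_t,u_t).
\]
Since $E\ge b_t$, inequality~\eqref{eq:l2loc} yields $J\le C|x_t|^2\le C\ell(x_t,u_t)$. For large $N$ we thus have $\varepsilon_N\le1$ and $W_{t+1}\le W_t-\theta_\ell\ell(x_t,u_t)/2$. By~\eqref{eq:init}, $W_0\le\mu\bar E$, so induction proves feasibility and this decrease for all $t$. Summing and bounding $W_0$ by~\eqref{eq:l2loc} completes the proof.
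\end{proof}
Suppose that $(x_0,b_0)$ has an infinite feasible trajectory with $\sup_NJ_N<\infty$ and $\sup_NE_N<s_{\max}^2/\bar P$. Then~\eqref{eq:init} holds for all $N$ if $\bar E>\sup_NE_N$ and $\mu$ is large enough.

\section{Case study: an uncertain integrator}
\label{sec:example}
This example shows that the conclusion of \cite[Thm.~1]{KSMA} cannot be strengthened to asymptotic stability without changing the scheme. Consider
\[
x_{t+1}=x_t+u_t+d_t,\qquad|d_t|\le|x_t|/2,\qquad\Z=[-1,1]^2,\qquad\ell(x,u)=x^2+6u^2 .
\]
Take $\delta=|x-z|$, $\kappa=v-\frac34(x-z)$ and $a=|x|/2$. Then $\rho=1/4$, $L_a=1/2$ and $\bar\rho=3/4$.

The design in \cite[Prop.~5]{KSMA} gives $V_f(x)=\frac{14}3x^2$ and $\mathcal X_f=\{(x,s)\mid|x|+s\le1\}$. For any horizon $N$ and all sufficiently small $x_t$, the unconstrained linear quadratic solution is feasible. The scheme of~\cite{KSMA} then applies $u_t=-\Pi x_t/(6+\Pi)$, where $\Pi$ results from $N-1$ iterations of $\Pi\mapsto1+6\Pi/(6+\Pi)$ started at $14/3$. This map leaves $[3,14/3]$ invariant. For $d_t=x_t/2$ we obtain
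\[
|x_{t+1}|=\Big(\frac6{6+\Pi}+\frac12\Big)|x_t|\ge\frac{17}{16}|x_t|
\]
near the origin. Hence the origin is unstable for every horizon.

In contrast, Theorem~\ref{thm:main} applies with $\bar\nu=0$ and $h\equiv0$. For any prescribed rate $\bar\sigma\in(3/4,1)$, suitable $\lambda,\sigma,\gamma$ and all sufficiently large $N$, the proposed scheme makes the origin exponentially stable with that rate.

Now let the mismatch be dynamic and satisfy only $\sum_{i\le t}d_i^2\le\frac14\sum_{i\le t}x_i^2$ for all $t$. This includes $d_t=x_{t-\tau}/2$ with an arbitrary unknown constant delay $\tau$ and zero initial history. No bound in terms of $(x_t,u_t)$ alone is valid for this class, so \cite[Thm.~1]{KSMA} does not apply. Theorem~\ref{thm:l2} applies with $a\equiv0$, $h=|x|/2$ and $b_0=0$. For large $N$, it gives constraint satisfaction and convergence from every initial state satisfying~\eqref{eq:init}.

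\section{Conclusion}
We have extended the scalar tube framework of~\cite{KSMA} to gain-bounded dynamic uncertainty and removed its terminal ingredients. For quadratic-type costs, long horizons and initial conditions in a sublevel set of the value function, the closed loop satisfies the constraints and is exponentially ISS under~\eqref{eq:cond}. With a suitable forgetting factor, the conditions and the $\ell_2$-gain are the best that the scalar bounds allow, up to equality. We leave open whether general IQC multipliers or output feedback can be handled without evaluating the tube feedback.

\end{document}
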